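\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\eps}{\varepsilon}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\Fb}{\overline{F}}
\newcommand{\KB}{\hat K_{\mathrm B}}
\newcommand{\KV}{\hat K_{\mathrm{VB}}}

\title{\bf Testing the Number of Mixture Components:\\ Exact Error Probability and the Efficiency of Variational Bayes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Comparing marginal likelihoods minimizes the prior probability of choosing the wrong number of mixture components. In practice the variational free energy is used instead, and the statistical cost of this substitution has been unknown. We derive the error probabilities of both procedures, with exact leading constants, for a class of exponential family mixtures that includes normal location and Poisson mixtures. The result holds in every dimension $d$, for every Dirichlet hyperparameter $\phi$, and for any finite range of orders. The asymptotic relative efficiency of variational Bayes is
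$\chi\min(2\phi,d)/\{d+1+\min(2\phi,d+1)\}$,
where $\chi=1$ except in one dimension, where a hierarchical collapse of the components can give an explicit smaller value. Variational Bayes therefore always needs more than twice as many observations. We also show that the variational test of homogeneity is asymptotically most powerful at its own level, and we determine when a change of threshold removes the loss.
\end{abstract}

\section{Introduction}

Finite mixtures are the standard description of a population made up of unobserved groups, and the first question asked of such a model is how many groups there are. The simplest case, one group against two, is the test of homogeneity.

The question is hard because a smaller mixture sits inside a larger one as a set of singular points, so that the usual $\chi^2$ theory fails \cite{Har}. Frequentist remedies include the modified likelihood ratio test \cite{CCK} and the EM test \cite{CL}. In the Bayesian formulation the optimal procedure is known in advance: one compares marginal likelihoods. These are expensive to compute and are commonly replaced by their variational Bayes (VB) lower bounds \cite{Att}. Kariya and Watanabe \cite{KW} built a test of homogeneity in this way. For a normal mixture with one mean fixed, they found a phase transition in the hyperparameter and derived the null distribution of the statistic above the critical point. They did not address how much of the optimality survives the approximation.

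The variational free energy under a \emph{fixed} true distribution is now well understood. Watanabe and Watanabe \cite{WW6,WW7} bounded its $\log n$ term. Wang and Yang \cite{WY} obtained matching bounds and the consistency of order selection. Pham, Le and Ho \cite{PLH} derived weak limits below, at and above the critical point. For the exact posterior, Rousseau and Mengersen \cite{RM} found a different critical point, and Chambaz and Rousseau \cite{CR} bounded the error probabilities at a fixed truth.

These results do not measure the cost of the approximation. The marginal likelihood is optimal for the error probability \emph{averaged over the prior}, and this average is dominated by true parameters that approach the singularities as the sample size $n$ grows. For regular models the corresponding theory is the Bayes risk efficiency of Rubin and Sethuraman \cite{RS}; see also \cite{DPSZ}. For mixtures, to our knowledge, even the order of the smallest attainable error probability has not been determined.

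In this paper we determine it. For $d$-dimensional components, Dirichlet hyperparameter $\phi$ and at most $M$ components, it is asymptotic to
\[
C\,(\log n/n)^{\lambda}(\log n)^{m},\qquad \lambda=\tfrac14\min(2\phi,d),
\]
with explicit $C$ and $m$. The VB rule has the same $\lambda$ and $m$, so no comparison of rates or exponents can separate the two. Their constants differ, and Theorem~\ref{main} shows that VB with $n$ observations does as well as exact Bayes with $\mathrm{eff}\cdot n$ observations, where
\begin{equation}\label{eff}
\mathrm{eff}=\chi\,\frac{\min(2\phi,d)}{d+1+\min(2\phi,d+1)}<\frac12 .
\end{equation}
This number depends neither on the component family nor on the prior of the component parameters. The factor $\chi$ equals one unless $d=1$, $\phi\ge1/2$ and $M\ge3$. In that case the typical error comes from a mixture in which \emph{all} components collapse, each on its own scale, and $\chi$ is a moment of an explicit random variable on a simplex. Finally, we show that the loss in the test of homogeneity is due to the threshold alone, and we give a corrected VB rule.

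\section{Bayesian test for the number of components}

Let $f_b(x)=\exp(b\cdot x-\psi(b))$ be densities with respect to a probability measure $\nu$ on $\mathbb R^d$. We assume the following.
\begin{itemize}
\item[(A1)] $\int e^{C|x|}d\nu<\infty$ for every $C$, and the functions $x^{\mathbf i}e^{b\cdot x}$ ($\mathbf i\in\mathbb N^d$, $b\in\mathbb R^d$) are linearly independent in $L^2(\nu)$.
\item[(A2)] $B\subset\mathbb R^d$ is compact and convex with nonempty interior, and $g$ is a positive continuous probability density on $B$.
\end{itemize}
Condition (A1) holds for $\mathcal N(b,I_d)$ and for products of Poisson distributions. Unlike \cite{KW}, we leave all components free and use a compactly supported prior.

The parameter space $W_K$ consists of the points $w=(a_k,b_k)_{k\le K}$ with $a_k\ge0$, $\sum a_k=1$ and $b_k\in B$. We write $G_w=\sum a_k\delta_{b_k}$, $p_G=\int f_b\,dG(b)$ and $\ell_n(G)=\sum_{i\le n}\log p_G(X_i)$, and often abbreviate $G_w$ to $w$. Under the prior $\varphi_K$, the weights are Dirichlet$(\phi,\dots,\phi)$ and the $b_k$ are independent of them and of each other, with density $g$. For $1\le K\le M$, where $M\ge2$ is fixed, the $K$th hypothesis is
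\[
w\sim\varphi_K,\qquad X_1,\dots,X_n\sim p_w\ \text{ independently}.
\]
Its law is denoted by $\PP_K$. The density of the sample is $Z_K=\int e^{\ell_n(w)}\varphi_K(dw)$, and $F_K=-\log Z_K$ is the free energy.

Given prior probabilities $\pi_K>0$, the error probability of a rule $\hat K$ is
\[
R_n(\hat K)=\sum_{K=1}^M\pi_K\,\PP_K(\hat K\ne K).
\]
It is minimized by $\KB=\arg\min_K(F_K-\log\pi_K)$. Replacing $F_K$ by the variational free energy $\Fb_K$ of the next section gives $\KV$. We say that $\hat K$ has \emph{efficiency} $\mathrm{eff}$ if $R_n(\hat K)\sim R_{\lfloor \mathrm{eff}\cdot n\rfloor}(\KB)$.

Throughout we put
\[
L=\log n,\quad \eps=\sqrt{L/n},\quad \phi_c=\frac{d+1}2,\quad
\bar\lambda=\min(\phi,\phi_c),\quad \kappa=\frac{\phi_c+\bar\lambda}2 .
\]
Positive constants $c,C$ may change from line to line, and $x\ll y$ means $x/y\to0$.

We need estimates that are uniform in the true distribution. Let $\mathcal G$ be the set of probability measures on $B$ with at most $M$ atoms, and let $D(G\|G')$ be the Kullback--Leibler divergence $\int p_G\log(p_G/p_{G'})\,d\nu$. For a signed measure $\sigma$, let $\|\sigma\|$ be the Euclidean norm of its moments of degree less than $2M$. The next two lemmas are proved in Appendix~A. For normal mixtures, the equivalence of $D$ with the squared moment distance is known \cite{DWYZ}.

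\begin{lemma}\label{mom}
(a) Let $\sigma$ have at most $r\le2M$ atoms in $B$. Then $|\int F\,d\sigma|\le Cm_\sigma m_F$, where $m_\sigma$ bounds the moments of $\sigma$ of degree $<r$, and $m_F$ bounds the derivatives of $F$ of order $<r$ on the convex hull of the atoms.

(b) Uniformly on $\mathcal G$, we have $D(G\|G')\asymp\|G'-G\|^2$ and
\begin{gather*}
D(G\|G')=\frac12\int\frac{(p_{G'}-p_G)^2}{p_G}\,d\nu+O(\|G'-G\|^3),\\
|D(G\|G')-D(G\|G'')|\le C\|G'-G''\|\,(\|G'-G\|+\|G''-G\|).
\end{gather*}
\end{lemma}

For a sample from $p_G$, let $\xi_n$ be the supremum of $n^{-1/2}|\sum_i\{F(X_i)-EF(X_i)\}|$ over the functions $F=\partial_b^{\mathbf i}f_b/p_H$. Here $|\mathbf i|<2M$, $b\in B$, and $H$ is a probability measure on $B$ with at most $2M$ atoms. Put $\Lambda_n=\max_{\mathcal G}\ell_n-\ell_n(G)$.

\begin{lemma}\label{lik}
Fix $A>0$. Uniformly in $G\in\mathcal G$, we have $E\xi_n\le C$, the event $\mathcal E_n=\{\xi_n\le C\sqrt L\}$ has probability $1-O(n^{-A})$, and for all $G',G''\in\mathcal G$,
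\begin{equation}\label{emp}
|\ell_n(G')-\ell_n(G'')+nD(G\|G')-nD(G\|G'')|\le C\sqrt n\,\xi_n\|G'-G''\|.
\end{equation}
For every $C_1$ there is $R$ such that, on $\mathcal E_n$, the inequality $\ell_n(G')\ge\ell_n(G)-C_1L$ implies $\|G'-G\|\le R\eps$. On $\mathcal E_n$, the function $\ell_n$ is $C\sqrt{nL}$-Lipschitz on any such ball. Moreover,
\begin{equation}\label{tail}
P(\Lambda_n\ge x,\ \mathcal E_n)\le L^Ce^{-x}.
\end{equation}
\end{lemma}

We always take $A$ so large that the complement of $\mathcal E_n$ is negligible.

\section{Variational approximation of the free energy}

Variational Bayes approximates the joint posterior of the labels and the parameter by a product distribution. Let $y_{ik}$ be the probability given to label $k$ for $X_i$. Optimizing the parameter factor gives
\[
-\Fb_K=\max_y\log\int e^{Q(y,w)}\varphi_K(dw),\qquad
Q(y,w)=\sum_{i,k}y_{ik}\log\frac{a_kf_{b_k}(X_i)}{y_{ik}} .
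\]
Since $\max_yQ(y,w)=\ell_n(w)$, we have $\Fb_K\ge F_K$. Define
\[
\rho_n(a)=\phi L+(\phi_c-\phi)\log(1+na),\qquad
V_K=\max_{w\in W_K}\Big\{\ell_n(w)-\sum_k\rho_n(a_k)\Big\}.
\]
The following lemma is a uniform version of the calculations in \cite{WW7,WY}.

\begin{lemma}\label{vb}
We always have $-\Fb_K\le V_K+L/2+C$. If $W_K$ contains a point within $O(\eps)$ of the true $G$, then on $\mathcal E_n$ the maximum $V_K$ is attained within $O(\eps)$ of $G$, and
\[
-\Fb_K=V_K+L/2+O(\log L).
\]
\end{lemma}

\begin{proof}
Put $n_k=\sum_iy_{ik}$ and $q_k(b)=\sum_iy_{ik}\log f_b(X_i)$. The integral over $w$ factorizes. Since $\Gamma(x+\phi)\asymp x^xe^{-x}(1+x)^{\phi-1/2}$ for $x\ge0$, the weights contribute a factor of order
\[
n^{1/2-K\phi}\prod_k(n_k/n)^{n_k}(1+n_k)^{\phi-1/2}.
\]
The Hessian of $q_k$ is $-n_k\nabla^2\psi$, and $\nabla^2\psi\asymp I_d$ on $B$. Hence $\int_B e^{q_k}g\le C(1+n_k)^{-d/2}\max_Be^{q_k}$. Applying $Q(y,w)\le\ell_n(w)$ at $w=(n_k/n,\arg\max q_k)_k$ proves the upper bound.

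Since $\rho_n=O(L)$, Lemma~\ref{lik} places the maximizer $w$ of $V_K$ within $O(\eps)$ of $G$. Take $y_{ik}=a_kf_{b_k}(X_i)/p_w(X_i)$, so that $Q(y,w)=\ell_n(w)$. Under $p_G$, the functions $f_{b_k}/p_w$ and $\nabla f_{b_k}/p_w$ have means $1+O(\eps)$ and $O(\eps)$. On $\mathcal E_n$ we therefore have $n_k=na_k(1+O(\eps))$ and $|\nabla q_k(b_k)|\le Ca_k\sqrt{nL}$. It follows that $q_k\ge q_k(b_k)-C$ within distance $\{L(1+n_k)\}^{-1/2}$ of $b_k$. A fixed fraction of this ball lies in $B$. Together with $\prod(n_k/n)^{n_k}\ge\prod a_k^{n_k}$, this proves the lower bound.
\end{proof}

We will use three properties of the penalty:
\begin{equation}\label{rho}
\rho_n(a)\ge\bar\lambda L-C,\qquad
\rho_n(a)\ge\kappa L-C\log L\ \ (a\ge\eps/L),\qquad
\rho_n(a)=\phi_cL+O(1)\ \ (a\asymp1).
\end{equation}
Here $\bar\lambda$ is the known cost of a redundant component, while $\kappa$ is the least cost of a component heavy enough to improve the fit.

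\section{Phase transition of the undetectable alternatives}

Fix $K\ge2$ and put $N=K-1$. The alternatives that are hard to detect are those close to $W_N$, so we study
\[
\Delta(w)=\min_{u\in W_N}D(w\|u),\qquad v_K(s)=\varphi_K(\Delta\le s)\quad(s\to0).
\]
We call the case $d=1$, $\phi\ge1/2$, $K\ge3$ \emph{collapsed}, and all other cases \emph{separated}. Put
\[
m_K=\mathbf 1\{\phi=d/2\}+(K-2)\,\mathbf 1\{\text{collapsed}\}.
\]

\subsection{Typical configurations}

We regard component $K$ as split off from component $1$, and set
\[
\alpha_1=a_1+a_K,\quad \alpha_j=a_j\ \ (2\le j\le N),\quad u=(\alpha_j,b_j)_{j\le N},\quad
\theta=a_K/\alpha_1,\quad z=b_K-b_1,
\]
\[
\Pi=\prod_{j=2}^N|b_j-b_1|^2,\qquad t=\theta|z|^2\Pi .
\]
Under $\varphi_K$, the variables $\alpha\sim\mathrm{Dirichlet}(2\phi,\phi,\dots,\phi)$ and $\theta\sim\mathrm{Beta}(\phi,\phi)$ are independent. A sequence in $W_K$ is \emph{typical} if, after relabeling, the following conditions hold.
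\begin{itemize}
\item $t>0$, $\theta\le1/2$, $\alpha_j\asymp1$ and $\mathrm{dist}(b_k,\partial B)\asymp1$.
\item $\theta\ll1$ if $\phi\le d/2$, and $\theta\asymp1$ if $\phi>d/2$.
\item In the separated case, $|b_i-b_j|\asymp1$ for $i<j\le N$. If $\phi<d/2$, then also $|b_K-b_j|\asymp1$ for $j\le N$. If $\phi\ge d/2$, then $|z|\ll1$.
\item In the collapsed case, $|z|\ll|b_2-b_1|\ll\dots\ll|b_N-b_1|\ll1$.
\end{itemize}
In all cases $\theta^\phi|z|^d\asymp(\theta|z|^2)^{2\lambda}$. Let $S_\eta(s)\subset W_K$ be the set obtained by reading $x\asymp1$ as $x\ge\eta$, and $x\ll y$ as $x\le y/\log(1/s)$. For fixed $\eta$, any statement valid along typical sequences holds uniformly on $S_\eta(s)$ as $s\to0$.

\begin{lemma}\label{tight}
We have $v_K(s)=O(s^\lambda\log^{m_K}(1/s))$ and
\[
\lim_{\eta\to0}\limsup_{s\to0}\frac{\varphi_K(\{\Delta\le s\}\setminus S_\eta(s))}{s^\lambda\log^{m_K}(1/s)}=0 .
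\]
\end{lemma}

\begin{proof}
We use the rank of a moment matrix, as in \cite{Lin}. Let $P_k$ be polynomials of degree at most $N$ with $P_k(b_j)=\mathbf 1\{j=k\}$, and let $\|P_k\|$ be the norm of their coefficients. For any $u'\in W_N$, some $F=\sum\gamma_kP_k/\sqrt{a_k}$ with $\sum\gamma_k^2=1$ vanishes at the atoms of $u'$. Then $\int F^2d(G_w-G_{u'})=1$, and Lemma~\ref{mom} gives
\[
\sqrt{\Delta(w)}\ge c\min_k a_k/\|P_k\|^2 .
\]
By symmetry it suffices to study the event $a_K/\|P_K\|^2\le C\sqrt s$, with $z_j=b_j-b_K$ ordered so that $|z_1|\le\dots\le|z_N|$. The choice $P_K=\prod_j\{1-(b-b_K)\cdot z_j/|z_j|^2\}$ shows that on this event
\begin{equation}\label{crude}
a_K\prod_{j\le N}|z_j|^2\le C\sqrt s .
\end{equation}
In each case below we fix some variables and bound the remaining integral by $s^\lambda\log^{m_K}(1/s)$ times an integrable function of them. This proves the first assertion. At an arbitrarily small relative cost, it also lets us restrict the fixed variables to a compact set on which the weights are positive and the fixed points are distinct and interior. The ratios $a_j/(1-a_K)$, which are independent of $a_K$, are always fixed.

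\emph{Case $\phi<d/2$.} Fix all the $b_k$. The probability of \eqref{crude} is at most $Cs^{\phi/2}\prod|z_j|^{-2\phi}$, which is integrable. On the compact set $a_K=O(\sqrt s)$, so $w\in S_\eta(s)$ for small $\eta$.

\emph{Separated case with $\phi\ge d/2$.} If $K=2$, put $\Omega=1$. Otherwise $d\ge2$, and we improve $P_K$. Let $z_*$ be the point closest to $0$ on the line through $z_1$ and $z_2$, and let $\omega$ be the angle between $z_1$ and $z_2$. Then $|z_*|\ge\frac12|z_1|\sin\omega$, and the first two factors of $P_K$ may be replaced by $1-(b-b_K)\cdot z_*/|z_*|^2$. Using the better of the two choices, we obtain
\[
a_K|z_1|^2\Omega\le C\sqrt s,\qquad \Omega=\max(|z_2|,\sin\omega)^2\prod_{j\ge3}|z_j|^2 .
\]
Bound $g$ by a constant and integrate over $a_K$ and $|z_1|$. The result is at most $Cs^{d/4}\log^{m_K}(1/s)\,\Omega^{-d/2}$. The bound
\[
\Omega^{-d/2}\le|z_2|^{1/2-d}(\sin\omega)^{-1/2}\prod_{j\ge3}|z_j|^{-d}
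\]
shows integrability, because each $z_j$ with $|z_j|\ge|z_2|$ contributes only a logarithm of $|z_2|$. On the compact set $a_K|z_1|^2=O(\sqrt s)$. If $\phi>d/2$, then $a_K^{-d/2}$ is integrable, so we may also keep $a_K$ away from $0$ and $1$. If $\phi=d/2$, the part where $a_K$ or $|z_1|$ exceeds $c/\log(1/s)$ has mass $O(s^{d/4}\log\log(1/s))$. What remains lies in $S_\eta(s)$, after exchanging the labels $1$ and $K$ if necessary.

\emph{Collapsed case.} For $0<y<1$,
\begin{equation}\label{vol}
\mathrm{vol}\Big\{x\in[0,1]^k:\prod x_j\le y\Big\}=y\sum_{i<k}\frac{\log^i(1/y)}{i!},
\end{equation}
and on this set $(\log x_j/\sum_i\log x_i)_j$ is uniform on the simplex. If $\phi>1/2$, fix the weights and $b_K$. The probability of \eqref{crude} is at most $Ca_K^{-1/2}s^{1/4}\log^{N-1}(1/s)$, which is integrable. By the uniformity, the part where two of $|z_1|,\dots,|z_N|,1$ are within a factor $3\log(1/s)$ is a vanishing fraction. The rest lies in $S_\eta(s)$. If $\phi=1/2$, the same argument applies with $a_K^{1/2}$, which has a bounded density, as one more coordinate.
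\end{proof}

\subsection{Local structure near a typical configuration}

Let $\sqrt2\,\Psi_u(b)$ be the distance in $L^2(\nu/p_u)$ from $f_b$ to the span of the $f_{b_j}$ and their first derivatives, $j\le N$. Define $\Psi_u^\circ(z)$ in the same way with $\frac12\nabla^2f_{b_1}[z,z]$ in place of $f_b$. For $d=1$, let $\sqrt2\,\Xi(b)$ be the distance in $L^2(\nu/f_b)$ from $\partial^{2N}f_b/(2N)!$ to the span of the $\partial^jf_b$, $j<2N$. All derivatives are taken in the parameter. By (A1), these functions are continuous and positive when the points are distinct and $z\neq0$. For the normal family, $\Xi^2=1/\{2\,(2N)!\}$.

\begin{lemma}\label{local}
Let $w$ run through a typical sequence. Fix $R$, and put
\[
\mathcal B=\{G'\in\mathcal G:\|G'-G_w\|\le Rt\},\quad
\mu_N=\frac{t^{N(d+1)-1}}{\prod_{i<j\le N}|b_i-b_j|^{4}},\quad
\mu_K=\mu_N(\theta|z|^2)^{2\lambda}.
\]
\begin{itemize}
\item[(a)] Every $G'\in\mathcal B$ has $N$ distinct atoms whose weights are bounded away from zero.
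\item[(b)] $\varphi_J(\mathcal B)\le t^{-o(1)}\mu_J$ for $J=N,K$.
\item[(c)] $\sqrt{\Delta(w)}\sim\alpha_1\theta(1-\theta)\Psi\asymp t$, where $\Psi=\Psi_u(b_K)$ in the separated case and $\Psi=\Xi(b_1)z^2\Pi$ in the collapsed case.
\item[(d)] For $J=N,K$, there is a subset of $W_J$ of prior mass at least $t^{o(1)}\mu_J$ on which $D(w\|\cdot)$ is within $o(t^2)$ of its minimum over $W_J$.
\item[(e)] Some $w'\in W_K$ with $\|G_{w'}-G_w\|=o(t)$ has a weight at most $t^{1-o(1)}$.
\end{itemize}
\end{lemma}

Part (e) says that a split component can be imitated by a very light one. Around a fixed truth, such configurations also appear in \cite{PLH}.

\begin{proof}[Proof of (a) and (b)]
Let $\varrho=\min_{i<j\le N}|b_i-b_j|$, with $\varrho=1$ if $N=1$. For $j\le N$ put
\[
Q_j(b)=\prod_{i\le N,\,i\ne j}\frac{(b-b_i)\cdot(b_j-b_i)}{|b_j-b_i|^2},\qquad
q(b)=\prod_{j\le N}|b-b_j|^2 .
\]
Typicality gives $\prod_{i\le N,\,i\neq j}|b_j-b_i|^2\ge c\Pi$. Hence $\|Q_j\|^2\le C/\Pi$ and $q(b)\ge c\Pi\min_{j\le N}|b-b_j|^2$. Also $|Q_j|\le C$ on $|b-b_1|\le\varrho$, and so $|\nabla Q_j|\le C/\varrho$ there. Computing the following integrals for $G_w$, and then using $\|G'-G_w\|\le Rt$, we obtain for $G'\in\mathcal B$
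\[
\int q\,dG'\le Ct,\qquad \int Q_j^2\,dG'=\alpha_j+o(1),\qquad
\int Q_j^2|b-b_j|^2dG'\le Ct/\Pi=o(\varrho^2).
\]
Choose $r$ with $t/\Pi\ll r^2\ll\varrho^2$. Since $Q_j=1+o(1)$ within distance $r$ of $b_j$, Markov's inequality gives
\begin{equation}\label{mass}
G'(|b-b_j|\le r)=\alpha_j+o(1).
\end{equation}
This proves (a).

Let $\mathcal O$ be the set of measures $H=\sum_{j\le N}\alpha_j'\delta_{b_j'}$ with $\alpha_j/3\le\alpha_j'\le1$ and $|b_j'-b_j|\le r$. In the separated case, the map from parameters to moments is bi-Lipschitz on $\mathcal O$. To see this, apply Lemma~\ref{mom}(a) to smooth functions that equal $1$, or a coordinate of $b-b_j$, near $b_j$ and vanish near the other points. In the collapsed case, the map to the moments of degree $<2N$ is injective on $\mathcal O$. Its Jacobian is the confluent Vandermonde determinant
\begin{equation}\label{jac}
\prod_j\alpha_j'\prod_{i<j}(b_i'-b_j')^4\asymp\prod_{i<j\le N}(b_i-b_j)^4 .
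\end{equation}
In both cases, the $H\in\mathcal O$ of a given total mass that lie in a ball of radius $Rt$ have Lebesgue measure $O(\mu_N)$. With \eqref{mass}, this proves (b) for $J=N$.

A point of $W_K$ in $\mathcal B$ is, up to labels, $H+a'\delta_{b'}$ with $H\in\mathcal O$ and $a'q(b')\le Ct$. The prior density there is of order $a'^{\,\phi-1}$. By Fubini's theorem,
\[
\varphi_K(\mathcal B)\le C\mu_N\int_{|x|\le C}\min\Big(1,\frac{\theta|z|^2}{|x|^2}\Big)^{\phi}dx\le C\mu_K\log(1/t).\qedhere
\]
\end{proof}

In the rest of the proof, $\zeta=1/\log(1/t)$.

\begin{proof}[Proof of (c)--(e) in the separated case]
Let $\bar u$ be $u$ with $b_1$ replaced by $\bar b=b_1+\theta z$. Taylor's formula gives
\begin{multline}\label{split}
\int F\,d(G_w-G_{\bar u})=\alpha_1\theta(1-\theta)\int_0^1(1-x)\big\{\theta\nabla^2F(\bar b-x\theta z)\\
+(1-\theta)\nabla^2F(\bar b+x(1-\theta)z)\big\}[z,z]\,dx .
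\end{multline}
Since $\theta\to0$ or $z\to0$, it follows that
\[
p_w-p_{\bar u}=\alpha_1\theta(1-\theta)(f_{b_K}-f_{b_1}-z\cdot\nabla f_{b_1})+o(t)e^{C|x|}.
\]
A minimizer $u^*$ of $D(w\|\cdot)$ on $W_N$ lies in $\mathcal B$ for large $R$, hence in $\mathcal O$. Its parameters are therefore within $O(t)$ of $\bar u$. On this range $p_{u'}-p_{\bar u}$ is linear in $u'-\bar u$ up to $O(t^2)e^{C|x|}$, so Lemma~\ref{mom}(b) reduces the minimization to an orthogonal projection. The constraint on the total mass does not affect the projection, because $p_u$ is orthogonal to every function of integral zero. This proves (c).

For (d) with $J=N$, take the parameters within $\zeta t$ of $u^*$. For $J=K$, vary $\bar u$, $\theta$ and $z$ by at most $\zeta t$, $\zeta\theta$ and $\zeta|z|$. By \eqref{split}, $G_w$ moves by $O(\zeta t)$. The prior mass of this box is at least $t^{o(1)}\mu_N\theta^\phi|z|^d$.

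For (e), take $w'=w$ if $|z|\ge\zeta$. Otherwise keep $\bar u$, stretch $z$ to length $\zeta$, and decrease $\theta$ so that $\theta(1-\theta)|z|^2$ is unchanged. By \eqref{split} the measure moves by $O(\zeta t)$. In both cases the last weight is $O(t/\zeta^2)$.
\end{proof}

\begin{proof}[Proof of (c)--(e) in the collapsed case]
We recall two facts on Gaussian quadrature \cite{Gau}. First, let $\mathcal L$ be a linear functional on polynomials of degree $<2N$, and put
\[
\Gamma=\big(\mathcal L[Q_iQ_j]\big)_{i,j},\qquad \Gamma_1=\big(\mathcal L[(b-b_1)Q_iQ_j]\big)_{i,j}.
\]
If $\Gamma$ is positive definite, then $\mathcal L$ is represented by a unique positive measure $H$ with $N$ atoms. Its atoms minus $b_1$ are the eigenvalues of $\Gamma^{-1}\Gamma_1$. Second, if $\mathcal L$ comes from a positive measure $G$ and we write $\hat G$ for $H$, then
\begin{equation}\label{markov}
\int F\,d(G-\hat G)=h(G)\frac{F^{(2N)}(\xi)}{(2N)!},\qquad
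h(G)=\min_{P\text{ monic},\ \deg P=N}\int P^2dG .
\end{equation}
Here $\xi$ and the atoms of $\hat G$ lie in the convex hull of the support of $G$.

If $H$ has atoms $b_j'$ and Gram matrix $\Gamma$, and $Q=(Q_j)_j$, minimizing the quadratic form gives
\begin{equation}\label{rank}
h(H+a'\delta_{b'})=\frac{a'\prod_j(b'-b_j')^2}{1+a'Q(b')^{\top}\Gamma^{-1}Q(b')} .
\end{equation}
Since $Q(b_K)\to(1,0,\dots,0)$, we obtain $h:=h(G_w)\sim\alpha_1\theta(1-\theta)z^2\Pi$.

We apply the quadrature to $\mathcal L=G_w+e-a'\delta_{b'}$, where $e$ is a functional with $e[1]=0$ and norm $|e|=O(t)$. It changes $\Gamma$ and $\Gamma_1$ by $O(|e|/\Pi)$. Suppose that the resulting $H$ exists and is supported in $B$, and put $G'=H+a'\delta_{b'}$. Lemma~\ref{mom}(a) with $r=2N$ gives $\|\hat G'-\hat G_w\|\le C|e|$. By \eqref{markov},
\begin{equation}\label{close}
\|G'-G_w\|\le C\big\{|e|+|h(G')-h|+h\,\mathrm{diam}(\mathrm{supp}\,G'\cup\mathrm{supp}\,G_w)\big\}.
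\end{equation}
We make three choices.

(i) Let $a'=0$. Then $\Gamma=\mathrm{diag}(\alpha)+o(1)$ and $\Gamma_1=o(1)$. Thus every $e=O(t)$ gives some $H\in W_N$, whose atoms are $b_1+o(1)$. Conversely, a minimizer $u^*$ of $D(w\|\cdot)$ arises in this way, since $\|\hat G_w-G_w\|=O(t)$. Apply \eqref{markov} to $b\mapsto f_b(x)$, and Lemma~\ref{mom}(a) to its Taylor remainder at $b_1$. This gives
\[
p_w-p_H=h\frac{\partial^{2N}f_{b_1}}{(2N)!}-\sum_{j=1}^{2N-1}e[(b-b_1)^j]\frac{\partial^jf_{b_1}}{j!}+o(t)e^{C|x|}.
\]
Now (c) follows from Lemma~\ref{mom}(b) by projection. Varying $e$ within $\zeta t$ of its optimal value and using \eqref{jac} proves (d) for $J=N$.

(ii) Let $|e|\le\zeta t$, $|a'-a_K|\le\zeta a_K$ and $|b'-b_K|\le\zeta|z|$. The bounds on $Q_j$ and its derivative near $b_1$ give
\[
\Gamma=\mathrm{diag}(a_j)+O(\zeta),\qquad \Gamma_1=\mathrm{diag}(a_j(b_j-b_1))+O(\zeta|z|).
\]
An additive symmetric perturbation moves eigenvalues by at most its norm. A congruence by $I+O(\zeta)$ multiplies them by $1+O(\zeta)$. These are the theorems of Weyl and Ostrowski \cite{HJ}, and they yield
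\[
b_j'-b_1=(1+O(\zeta))\{b_j-b_1+O(\zeta|z|)\}.
\]
Hence $h(G')\sim h$ by \eqref{rank}, and $\|G'-G_w\|=o(t)$ by \eqref{close}. By \eqref{mass} and $\theta\le1/2$, we have $H\in\mathcal O$. By \eqref{jac}, these $G'$ have prior mass at least $t^{o(1)}\mu_N\theta^\phi|z|$. This proves (d) for $J=K$.

(iii) Let $e=0$, $b'=b_1+\eta$ and $a'=h/\eta^{2N}$, with $\eta>0$ small and fixed. Since $a'/\Pi\to0$, we again have $\Gamma=\mathrm{diag}(\alpha)+o(1)$ and $\Gamma_1=o(1)$. Then \eqref{rank} gives $h(G')\sim h$, and \eqref{close} gives $\|G'-G_w\|\le C(\eta+o(1))t$. Letting $\eta\to0$ sufficiently slowly proves (e).
\end{proof}

\subsection{Asymptotic form of $v_K(s)$}

In the separated case put $Y_K=1$. In the collapsed case put
\[
Y_K=U_0+\max_{1\le j\le N}U_j .
\]
Here $U_0=0$ and $(U_1,\dots,U_N)$ is uniform on the probability simplex if $\phi>1/2$, while $(U_0,\dots,U_N)$ is uniform on the probability simplex if $\phi=1/2$. With $\mathrm B$ the beta function, let $I_\phi=\mathrm B(\phi-\frac d2,\phi-\frac d2)/\mathrm B(\phi,\phi)$ for $\phi>d/2$, and $I_\phi=1/\mathrm B(\phi,\phi)$ for $\phi=d/2$.

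\begin{theorem}\label{tube}
As $s\to0$, we have $v_K(s)\sim C_Ks^\lambda\log^{m_K}(1/s)$, where $C_K\in(0,\infty)$ is given by
\[
C_K=\begin{cases}
\dfrac{K}{\phi\,\mathrm B(\phi,N\phi)}\displaystyle\iint\Psi_u(b)^{-\phi}\varphi_N(du)\,g(b)\,db&(\phi<d/2),\\[10pt]
\dbinom K2I_\phi\,E\big[g(b_1)\,\alpha_1^{-d/2}\,\mathrm{vol}\{\Psi_u^\circ\le1\}\big]&(\phi\ge d/2,\text{ separated}),\\[10pt]
\dfrac{2^{2-K}K}{m_K!}\,I_\phi\,E[\alpha_1^{-1/2}]\displaystyle\int_Bg^K\,\Xi^{-1/2}\,db&(\text{collapsed}),
\end{cases}
\]
and $E$ refers to $\varphi_K$. Conditionally on $\Delta\le s$, and in the typical labeling, the pair
\[
\Big(\frac\Delta s,\ \frac{2\log(\theta|z|^2)}{\log s}\Big)
\]
converges in law to an independent pair $(S,Y_K)$ with $P(S\le x)=x^\lambda$ for $0\le x\le1$.
\end{theorem}

\begin{proof}
By Lemma~\ref{tight}, it suffices to compute on $S_\eta(s)$ and then let $\eta\to0$. The same lemma shows that the limit is finite. On $S_\eta(s)$ we use Lemma~\ref{local}(c).

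If $\phi<d/2$, the event is $a_K\le(1+o(1))\sqrt s/\Psi_u(b_K)$. Here $a_K\sim\mathrm{Beta}(\phi,N\phi)$, and the normalized remaining components have law $\varphi_N$ and differ from $u$ by $o(1)$. There are $K$ choices of the light component.

In the separated case with $\phi\ge d/2$, we have $\Psi_u(b_K)\sim\Psi^\circ_u(z)$, which is homogeneous of degree two. Integration over $z$ gives
\[
(1+o(1))\,g(b_1)\,s^{d/4}\{\alpha_1\theta(1-\theta)\}^{-d/2}\,\mathrm{vol}\{\Psi_u^\circ\le1\}.
\]
We integrate over $\theta\le1/2$ and multiply by the $K(K-1)$ choices of the pair. If $\phi=d/2$, the formula is valid for $C\sqrt s\log^2(1/s)\le\theta\le1/\log(1/s)$, where $\int d\theta/\theta\sim\frac12\log(1/s)$. Smaller values of $\theta$ contribute $O(s^{d/4})$.

In the collapsed case there are $K!$ labelings. Given $(\alpha,\theta,b_1)$, the variables $z,b_2-b_1,\dots,b_N-b_1$ have density $(1+o(1))g(b_1)^N$. The event says that the product of their absolute values is at most
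\[
y=(1+o(1))\,s^{1/4}\{\alpha_1\theta(1-\theta)\Xi(b_1)\}^{-1/2}.
\]
For $\phi>1/2$, \eqref{vol} shows that the ordered region has volume asymptotic to $2^Ny\log^{N-1}(1/y)/\{N!\,(N-1)!\}$. Integration over $\theta\le1/2$, $\alpha$ and $b_1$ gives $C_K$. For $\phi=1/2$, we include $\theta^{1/2}$, whose density at zero is $2I_\phi$, as a further coordinate in \eqref{vol}. Since $|z|$ is the smallest of the $N$ distances, the uniformity stated after \eqref{vol} shows that $\log(\theta^{1/2}|z|)/\log s^{1/4}$ converges in law to $Y_K$.

In the separated case the second coordinate tends to one, because $\theta|z|^2\asymp\sqrt\Delta$. In all cases, replacing $s$ by $xs$ gives the joint limit.
\end{proof}

Thus, below $\phi=d/2$, an undetectable component is typically light. Above it, the component is typically close to another one. In one dimension, bringing a further component close to this pair reduces the prior mass and the signal by amounts that balance exactly. All scales then contribute, which produces the factor $\log^{K-2}(1/s)$.

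\section{Asymptotic form of the error probability}

We first find the decision boundaries of the two rules.

\begin{theorem}\label{diff}
Let the true parameter $w\in W_K$ run through a typical sequence with $\Delta(w)\asymp L/n$. Then
\begin{align*}
F_{K-1}-F_K&=n\Delta(w)+2\lambda\log(\theta|z|^2)+o_p(L),\\
\Fb_{K-1}-\Fb_K&=\max\{n\Delta(w)-\kappa L,\ -\bar\lambda L\}+o_p(L).
\end{align*}
\end{theorem}

\begin{proof}
We have $t\asymp\eps$. Work on the event $\xi_n\le L^{1/4}$, whose probability tends to one. By \eqref{emp}, $\ell_n(G')-\ell_n(w)=-nD(w\|G')+o(L)$ uniformly on $\mathcal B$. Outside $\mathcal B$ this difference is at most $-cR^2L$. Since $\mu_J\ge n^{-C}$, the outside contributes negligibly to $Z_J$ when $R$ is large. Lemma~\ref{local}(b),(d) now gives
\[
-F_N=\ell_n(w)-n\Delta+\log\mu_N+o(L),\qquad -F_K=\ell_n(w)+\log\mu_K+o(L),
\]
which is the first formula.

For the second we use Lemma~\ref{vb}. By Lemma~\ref{local}(a) and \eqref{rho},
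\[
V_N=\ell_n(w)-n\Delta-N\phi_cL+o(L).
\]
The maximizer of $V_K$ also has $N$ weights of order one. If its remaining weight is at least $\eps/L$, that component costs at least $\kappa L-o(L)$. Otherwise the maximizer is within $o(\eps)$ of $W_N$. Its log likelihood is then at most $\ell_n(w)-n\Delta+o(L)$, and the component costs at least $\bar\lambda L-C$. This proves the upper bound on $V_K-V_N$.

If $\phi<\phi_c$, Lemma~\ref{local}(e) attains the first term of the maximum, and adding an empty component to the maximizer of $V_N$ attains the second. If $\phi\ge\phi_c$, the first term is the larger. It is attained at $w$, all of whose weights are then of order one.
\end{proof}

We must also control the selection of too many components. This is delicate because, on a set of true parameters that is not negligible, the weights are not determined by the data even up to constant factors. The proof of the next lemma is in Appendix~B.

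\begin{lemma}\label{over}
There is $\eta>0$ such that $\PP_K(\KV>K)=O(n^{-\lambda-\eta})$ for every $K$.
\end{lemma}

\begin{theorem}\label{main}
Assume (A1) and (A2), and put $v_{K,n}=C_Kn^{-\lambda}(\log n)^{\lambda+m_K}$. For every $d\ge1$, $\phi>0$ and $M\ge2$,
\[
\min_{\hat K}R_n(\hat K)=R_n(\KB)\sim\lambda^\lambda\sum_{K=2}^M\pi_KE[Y_K^\lambda]\,v_{K,n},
\qquad
R_n(\KV)\sim\kappa^\lambda\sum_{K=2}^M\pi_Kv_{K,n}.
\]
The efficiency of $\KV$ is $\chi\lambda/\kappa$, which is \eqref{eff}, with $\chi=(E[Y_M^\lambda])^{1/\lambda}$.
\end{theorem}

\begin{proof}
We claim that, for every fixed $y$,
\begin{align}
\PP_K(F_{K-1}-F_K\le yL)&=\{E(\lambda Y_K+y)_+^\lambda+o(1)\}\,v_{K,n},\label{pb}\\
\PP_K(\Fb_{K-1}-\Fb_K\le yL)&=\{(\kappa+y)^\lambda+o(1)\}\,v_{K,n}\qquad(y>-\bar\lambda),\label{pv}\\
\PP_K(F_J-F_K\le yL\ \text{ or }\ \Fb_J-\Fb_K\le yL)&=o(v_{K,n})\qquad(J\le K-2).\label{pj}
\end{align}
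On $\mathcal E_n$ we have $-F_K\ge-\Fb_K\ge\ell_n(w)-CL$, and always $-\Fb_J\le-F_J\le\max_{W_J}\ell_n$. By Lemma~\ref{lik}, each of these events forces $w$ to lie within $O(\eps)$ of the smaller model. In particular $\Delta\le C\eps^2$, a set of prior mass $O(v_{K,n})$. Events whose conditional probability tends to zero uniformly on this set are therefore negligible.

By Lemma~\ref{tight} and Theorem~\ref{tube}, we may also discard the points with $\Delta<\eta\eps^2$ and those outside $S_\eta(C\eps^2)$, at a relative cost that vanishes with $\eta$. On the rest, Lemma~\ref{local}(a) shows that $w$ is not within $O(\eps)$ of $W_{K-2}$, which gives \eqref{pj}. Theorem~\ref{diff} and the joint limit in Theorem~\ref{tube} give \eqref{pb} and \eqref{pv}.

The limits are continuous in $y$, so the constants $\log\pi_K$ have no effect. Taking $y=0$, we obtain
\[
\PP_K(\KB<K)\sim\lambda^\lambda E[Y_K^\lambda]v_{K,n},\qquad \PP_K(\KV<K)\sim\kappa^\lambda v_{K,n}
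\]
when the candidates are restricted to $1,\dots,K$. An error of the restricted rule is an error of the full rule, and any other error of the full rule is an overestimate. Lemma~\ref{over} therefore completes the proof for $\KV$.

For $\KB$ and $J>K$, a change of measure gives
\[
\PP_K(\KB=J)=E_J\big[(Z_K/Z_J)\,\mathbf 1\{\KB=J\}\big],
\]
and $Z_K/Z_J\le C$ on this event. The part with $Z_K/Z_J\le n^{-\lambda-1}$ is negligible. If $K\le J-2$, the rest is $o(v_{J,n})$ by \eqref{pj}. If $K=J-1$, fix a small $y>0$. By \eqref{pb}, the part with $n^{-\lambda-1}<Z_K/Z_J\le n^{-y}$ is $O(n^{-y}v_{J,n})$. The remaining part is at most $C\,\PP_J(|F_K-F_J|\le yL)$. By \eqref{pb} again, its ratio to $v_{J,n}$ has a limit that vanishes as $y\to0$. Hence $\PP_K(\KB=J)=o(v_{J,n})$, and the formula for $R_n(\KB)$ follows.

Finally, either all $Y_K$ equal one or the term $K=M$ dominates both sums. Since $R_n(\KB)$ is regularly varying with index $-\lambda$, the efficiency is $\chi\lambda/\kappa$.
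\end{proof}

\section{Consequences for the variational Bayes test}

Table~\ref{tab} lists values of $\lambda/\kappa$. As a function of $\phi$, it has a corner at each of the two critical points $d/2$ and $(d+1)/2$. Its maximum is $d/(2d+1)$, attained at $\phi=d/2$.

\begin{table}[ht]
\centering
\caption{Asymptotic efficiency of VB when $\chi=1$, evaluated from \eqref{eff}.}\label{tab}
\medskip
\begin{tabular}{|c||c|c|c|c|}\hline
&$\phi=1/4$&$\phi=1/2$&$\phi=1$&$\phi=20$\\\hline
$d=1$&$1/5$&$1/3$&$1/4$&$1/4$\\\hline
$d=2$&$1/7$&$1/4$&$2/5$&$1/3$\\\hline
$d=10$&$1/23$&$1/12$&$2/13$&$5/11$\\\hline
\end{tabular}
\end{table}

For $d=1$, $\phi>1/2$ and $M=3$, the additional factor is $\chi=\{\frac85(1-2^{-5/4})\}^4\approx0.739$. For larger $M$, Jensen's inequality gives $\chi\le EY_M=\frac1{M-1}\sum_{j<M}\frac1j$, so the efficiency tends to zero as the range of orders grows.

For homogeneity, Kariya and Watanabe \cite{KW} compare the VB statistic with a calibrated threshold. The next theorem shows that, at polynomially small levels, the statistic itself loses nothing.

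\begin{theorem}\label{np}
Let $\gamma>\kappa-\bar\lambda$, and reject homogeneity when $\Fb_2-\Fb_1<(\kappa-\gamma)\log n$. Then
\[
\PP_1(\text{reject})\le n^{-\gamma+o(1)},\qquad \PP_2(\text{accept})\sim\gamma^\lambda v_{2,n}.
\]
Every test with $\PP_1(\text{reject})\le n^{-\gamma+o(1)}$ has $\PP_2(\text{accept})\ge(1-o(1))\gamma^\lambda v_{2,n}$. In particular, the type II error of the VB test is asymptotic to that of the most powerful test of the same level.
\end{theorem}

\begin{proof}
The type II error is \eqref{pv} with $y=\gamma-\kappa$. Under the null hypothesis, work on $\mathcal E_n$. If the maximizer of $V_2$ has a weight below $\eps/L$, transferring it to the other component changes $\ell_n$ by $O(1)$. Then $V_1\ge V_2+\bar\lambda L-C$, and the test accepts. Otherwise \eqref{rho} gives $V_2-V_1\le\Lambda_n-\kappa L+C\log L$. Rejection then implies $\Lambda_n\ge\gamma L-C\log L$, and \eqref{tail} applies.

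For any test and any $y<\gamma-\lambda$,
\[
\PP_2(\text{accept})\ge\PP_2(Z_2\le n^yZ_1)-n^y\,\PP_1(\text{reject}).
\]
The last term is $o(v_{2,n})$. Apply \eqref{pb} and let $y\uparrow\gamma-\lambda$.
\end{proof}

For $M=2$ and $\gamma>\max(\lambda,\kappa-\bar\lambda)$, this test has efficiency $\lambda/\gamma$. One cannot take $\gamma<\kappa-\bar\lambda$: an empty or duplicated component gives $V_2\ge V_1-\bar\lambda L-C$, so the type I error would tend to one. A third critical point therefore appears. The tests of Theorem~\ref{np} come arbitrarily close to full efficiency if and only if
\[
\phi\ge(d+1)/4 .
\]
Below this value, the supremum of their efficiencies is $2\phi/(d+1-2\phi)$. The obstruction can be avoided by running VB at its critical point, whatever the true value of $\phi$ may be.

\begin{theorem}\label{repair}
Let $\gamma>\lambda$, and let $\Fb^{\,c}_K$ be the variational free energy computed with Dirichlet parameter $\phi_c$. The rules that minimize
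\[
\Fb^{\,c}_K-(\phi_c-\gamma)K\log n\qquad\text{and}\qquad-\max_{W_K}\ell_n+\gamma K\log n
\]
both have error probability asymptotic to $\gamma^\lambda\sum_{K\ge2}\pi_Kv_{K,n}$, and efficiency $\chi\lambda/\gamma$.
\end{theorem}

\begin{proof}
At the critical point $\rho_n\equiv\phi_cL$. On $\mathcal E_n$, neither rule selects a model farther than $R\eps$ from the truth, for $R$ large. For the other models, Lemma~\ref{vb} shows that the two criteria agree up to a common term and $O(\log L)$. Overestimation requires $\Lambda_n\ge\gamma L-C\log L$, which is negligible by \eqref{tail}. When $\Delta=O(\eps^2)$, \eqref{emp} gives $\max_{W_K}\ell_n-\max_{W_{K-1}}\ell_n=n\Delta+o_p(L)$. The proof of \eqref{pv} and \eqref{pj} then applies with $\gamma$ in place of $\kappa$.
\end{proof}

When $\chi=1$, taking $\gamma$ close to $\lambda$ recovers almost all of the loss. The choice $\gamma=\phi_c$ is BIC. Thus uncorrected VB is strictly more efficient than BIC for $\phi<\phi_c$, and equally efficient for $\phi\ge\phi_c$.

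\section{Conclusion}

We derived the exact asymptotic form of the smallest error probability for choosing the number of mixture components, and of the error probability of variational Bayes. The approximation preserves the rate, including its logarithmic factors, but multiplies the required sample size by the explicit factor $\kappa/(\chi\lambda)>2$. Outside the collapsed case, a deterministic correction at the critical hyperparameter brings this factor arbitrarily close to one.

The results concern the global variational optimum and a compact parameter set. Their remainders are controlled only on the scale $\log n$, so convergence may be slow. Unbounded conjugate priors and normal components with unknown covariances are not covered here.

\appendix
\section{Proofs of Lemmas \ref{mom} and \ref{lik}}

\begin{proof}[Proof of Lemma \ref{mom}]
For points $z_1,\dots,z_r$, the Kergin polynomial \cite{Mic}
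\[
\sum_{j=0}^{r-1}\int_{\Sigma_j}\nabla^jF\Big(\sum_{i\le j+1}s_iz_i\Big)[b-z_1,\dots,b-z_j]\,ds,
\]
where $\Sigma_j$ is the standard $j$-simplex, agrees with $F$ at every $z_i$. It has degree $<r$ and coefficients $O(m_F)$. This proves (a).

Consequently $|p_{G'}-p_G|\le C\|G'-G\|e^{C|x|}$, while $ce^{-C|x|}\le p_G\le Ce^{C|x|}$. Taylor's formula for the logarithm and (A1) give the expansion of $D$ and its upper bound. With $H_s=sG'+(1-s)G''$,
\begin{equation}\label{path}
\log\frac{p_{G'}}{p_{G''}}=\int_0^1\!\!\int\frac{f_b}{p_{H_s}}\,d(G'-G'')(b)\,ds .
\end{equation}
Its mean under $p_G$ is $\int_0^1\!\int(p_{G'}-p_{G''})(p_G/p_{H_s}-1)\,d\nu\,ds$, which gives the last inequality of (b).

Suppose that $D(G_k\|G_k')=o(\|G_k-G_k'\|^2)$ along a sequence. By (a), the measures $(G_k-G_k')/\|G_k-G_k'\|$ are bounded functionals on $C^{2M-1}$. Along a subsequence they converge weakly, and their atoms converge. The limit $\sigma$ has finite support and a nonzero moment. It is therefore a nonzero finite combination of derivatives of point masses. By (A1), $\sigma$ applied to $b\mapsto f_b(x)$ is not zero $\nu$-almost everywhere. Fatou's lemma and Pinsker's inequality give a contradiction.
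\end{proof}

\begin{proof}[Proof of Lemma \ref{lik}]
The functions defining $\xi_n$ depend on a bounded finite-dimensional parameter, with envelope and Lipschitz constant at most $C_0e^{C_0|x|}$. The bracketing maximal inequality \cite[Example 19.7 and Corollary 19.35]{vdV} gives $E\xi_n\le C$. The same holds after truncating the functions to $|x|\le L/(4C_0)$. By (A1), the probability that an observation is truncated, and the change in the means, are smaller than any power of $n$.

For a class bounded by $U$ with variances at most $\sigma^2$, Talagrand's inequality \cite{Bou} states that the supremum exceeds twice its mean plus $\sigma\sqrt{2x}+CUx/\sqrt n$ with probability at most $e^{-x}$. Taking $U=C_0n^{1/4}$ and $x=AL$ gives the probability of $\mathcal E_n$.

Apply the centered empirical measure to \eqref{path}, and then Lemma~\ref{mom}(a) in the variable $b$. This gives \eqref{emp}. The localization and the Lipschitz bound follow from \eqref{emp} and Lemma~\ref{mom}(b). Finally, the ball of radius $R\eps$ in $\mathcal G$ has a deterministic $(\eps/L)$-net with at most $L^C$ points, and passing to the net changes $\ell_n$ by $O(1)$. At each net point, Markov's inequality gives $P(\ell_n(G')-\ell_n(G)\ge x)\le e^{-x}$. A union bound proves \eqref{tail}.
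\end{proof}

\section{Proof of Lemma \ref{over}}

The following inequality limits how much the product of the weights can decrease when the low moments are preserved.

\begin{lemma}\label{weights}
Let $H=\sum_{k\le N}a_k\delta_{z_k}$ and $H'=\sum_{k\le N}a_k'\delta_{z_k'}$ be positive measures on a fixed bounded interval, with $a_k>0$ and $z_1<\dots<z_N$. Suppose that $\int F^2dH\asymp\int F^2dH'$ uniformly over polynomials of degree $<N$. Then
\[
\prod_ka_k'\ge cT\prod_ka_k,\qquad T=\prod_{k<N}(z_{k+1}-z_k)^2 .
\]
\end{lemma}

\begin{proof}
Let $\mathcal V$ and $\mathcal V'$ be the squared Vandermonde products of the two sets of atoms. Comparing determinants gives $\mathcal V\prod a_k\asymp\mathcal V'\prod a_k'$. It remains to prove $\mathcal V'\le C\mathcal V/T$.

For $0<r<1$, cut $z_1,\dots,z_N$ into blocks at the gaps exceeding $r$. Take a block $S$ and a point $z\in S$. The polynomials of degree at most $N-2$ that vanish at the atoms outside $S$ form a space of dimension $|S|-1$. For $F$ in this space,
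\[
\int(x-z)^2F^2dH'\le C\int(x-z)^2F^2dH\le Cr^2\int F^2dH\le C_1^2r^2\int F^2dH'.
\]
Hence $[z-C_1r,z+C_1r]$ contains at least $|S|-1$ atoms of $H'$. Otherwise a nonzero $F$ in the space would vanish at all of them and violate the inequality.

The intervals of different blocks are disjoint unless some gap lies in $(r,2C_1r]$. This happens only on a set of $r$ of bounded $dr/r$ measure. For all other $r$, the identity $\binom{|S|-1}2=\binom{|S|}2-(|S|-1)$ gives
\[
\#\{i<j:|z_i'-z_j'|\le2C_1r\}\ge\#\{i<j:|z_i-z_j|\le r\}-\#\{k:z_{k+1}-z_k\le r\}.
\]
Integrating against $2\,dr/r$ yields $-\log\mathcal V'\ge-\log\mathcal V+\log T-C$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{over}]
Let $w\in W_K$ be the truth. Work on $\mathcal E_n$, suppose that $\KV=J>K$, and let $w'$ attain $V_J$. By Lemma~\ref{vb}, $\|G_{w'}-G_w\|\le R\eps$ and
\begin{equation}\label{need}
\Lambda_n\ge\sum_{j\le J}\rho_n(a_j')-\sum_{k\le K}\rho_n(a_k)-C\log L .
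\end{equation}
If $\phi\ge\phi_c$, the right side is at least $\phi_cL+(\phi-\phi_c)\sum\log a_k-C\log L$. The function $\prod a_k^{\phi_c-\phi}$ is integrable under $\varphi_K$. Thus \eqref{tail} bounds the probability by $n^{-\phi_c+o(1)}$, which suffices.

Now let $\beta=\phi_c-\phi>0$. Every $a_j'$ is at least $\eps/L$. Otherwise, transferring it to the heaviest component would give $V_{J-1}\ge V_J+\phi L-C$, and $J$ would not be selected. If $K=1$, then \eqref{rho}, \eqref{need} and \eqref{tail} give the bound $n^{-\kappa+o(1)}$, and $\kappa>\lambda$. Assume from now on that $N=K-1\ge1$.

\emph{Step 1: a negligible set.} Let $l$ minimize $s_l=a_l\prod_{j\ne l}|b_j-b_l|^2$, and let $I$ be the set of the other indices. For $k\in I$ put $A_k=s_k/|b_k-b_l|^2$. Suppose that $A_k\le C_2\eps$ for some $k\in I$, where $C_2$ is a large constant. Write $r=|b_k-b_l|$, and for $j\ne k,l$ write $x_j=|b_j-b_k|$ and $y_j=|b_j-b_l|$. Then
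\[
a_l\prod y_j^2\le a_k\prod x_j^2=A_k\le C_2\eps ,
\]
so one of the $N$ factors $a_l,y_j^2$ is $O(\eps^{1/N})$. The triangle inequality gives $r\min(x_j,y_j)\le2x_jy_j$. Whichever factor is small, it follows that
\[
T_{kl}:=a_ka_lr^2\prod_{j\ne k,l}\min(x_j,y_j)^2=O(\eps^{1+1/N}).
\]
For each fixed pair $k,l$ and every $0<q<2\lambda=\min(\phi,d/2)$, we have $E\,T_{kl}^{-q}<\infty$. By Markov's inequality with $q$ close to $2\lambda$, these $w$ have prior mass $O(n^{-\lambda-\eta})$. We may therefore assume that $A_k>C_2\eps$ for all $k\in I$.

\emph{Step 2: the product of the weights.} Choose a unit vector $e$ with $|e\cdot(b_j-b_k)|\ge c|b_j-b_k|$ for all $j,k$. A random direction has this property with positive probability when $c$ is small. Project $G_w$ and $G_{w'}$ on this direction, keeping their labels. Let $H$ be the part of the projection of $G_w$ indexed by $I$, and let $P_k$, $k\in I$, be its Lagrange polynomials. Then
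\[
a_lP_k(e\cdot b_l)^2\le Ca_ks_l/s_k\le Ca_k,\qquad \|P_k\|^2\le Ca_k/A_k .
\]
For $F$ of degree $<N$, the first bound gives $\int F^2dG_w\asymp\int F^2dH$. The second gives
\[
\Big|\int F^2d(G_{w'}-G_w)\Big|\le\frac{CR}{C_2}\int F^2dH .
\]
For large $C_2$ we obtain $\int F^2dG_{w'}\asymp\int F^2dH$.

Among the $N$-element sets of labels of $w'$, let $I'$ maximize the product of the weights times the squared Vandermonde product of the projected atoms. Let $H'$ be the corresponding measure. By maximality, its Lagrange polynomials satisfy $a_i'P_j'(e\cdot b_i')^2\le a_j'$ for all $i$ and all $j\in I'$. Hence $\int F^2dH'\asymp\int F^2dG_{w'}$, and Lemma~\ref{weights} gives
\[
\prod_{j\in I'}a_j'\ge cT\prod_{k\in I}a_k .
\]

\emph{Step 3: integration over the prior.} For $k\in I$ we have $a_k\ge c\eps$, so $1+na_k\le2na_k$. Therefore
\[
\sum_{j\in I'}\rho_n(a_j')\ge\sum_{k\in I}\rho_n(a_k)+\beta\log T-C .
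\]
At least two labels of $w'$ lie outside $I'$, and each costs at least $\kappa L-C\log L$. Also $\rho_n(a_l)\le\phi_cL+C$. Since $2\kappa-\phi_c=\phi$, \eqref{need} gives
\[
\Lambda_n\ge\phi L+\beta\log T-C\log L .
\]
Because $\beta<d$, we can choose $\vartheta\in(1/2,1]$ with $2\beta\vartheta<d$. By \eqref{tail} and $\min(1,x)\le x^\vartheta$, the probability of this event given $w$ is at most $(L^Cn^{-\phi}T^{-\beta})^\vartheta$. For some sequence of distinct indices, $T\ge c\prod_{r<N}|b_{i_{r+1}}-b_{i_r}|^2$. Integrating the points one after another shows that $T^{-\beta\vartheta}$ has an integrable majorant. The total probability is thus at most $n^{-\phi\vartheta+o(1)}$, and $\phi\vartheta>\phi/2\ge\lambda$.
\end{proof}

\end{document}
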